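\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\DeclareMathOperator\supp{supp}
\DeclareMathOperator\sgn{sgn}
\DeclareMathOperator\E{\mathbb{E}}
\DeclareMathOperator\Pro{\mathbb{P}}
\DeclareMathOperator\SR{SR}
\def\bB{\mathbf{B}}\def\bG{\mathbf{G}}\def\bI{\mathbf{I}}\def\bP{\mathbf{P}}\def\bR{\mathbf{R}}
\def\ba{\mathbf{a}}\def\bb{\mathbf{b}}\def\bd{\mathbf{d}}\def\be{\mathbf{e}}\def\bff{\mathbf{f}}
\def\bg{\mathbf{g}}\def\bh{\mathbf{h}}\def\br{\mathbf{r}}\def\bv{\mathbf{v}}\def\bw{\mathbf{w}}
\def\by{\mathbf{y}}\def\bz{\mathbf{z}}\def\bzero{\mathbf{0}}
\def\bbeta{\boldsymbol{\beta}}\def\bgamma{\boldsymbol{\gamma}}\def\biota{\boldsymbol{\iota}}
\def\bkappa{\boldsymbol{\kappa}}\def\bmu{\boldsymbol{\mu}}
\def\bSigma{\boldsymbol{\Sigma}}\def\bPi{\boldsymbol{\Pi}}
\def\cE{\mathcal{E}}\def\cF{\mathcal{F}}\def\cS{\mathcal{S}}
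\def\what{\widehat}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{con}{Condition}
\newtheorem{proc}{Procedure}
\numberwithin{equation}{section}

\title{\textbf{A Short Proof for Post-Screening Portfolio Selection}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Post-screening portfolio selection (PS$^2$), due to Uematsu and Tanaka, picks assets by the Lasso and then fits their weights by least squares. We give a short proof of its two-part guarantee: no relevant asset is missed, and the fitted weights are close to optimal. The proof uses one entrywise concentration bound and the first-order conditions of the two regressions. It needs no covering argument, no sparse eigenvalue bound, and no expansion of an inverse matrix. When the maximal Sharpe ratio is of constant order, as the original analysis has it, we obtain a sharper rate for the weights. We also show that the original conditions let this ratio vanish, and that the original weight bound can then fail. Our bound covers both cases.
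\end{abstract}
Keywords: Mean-Variance Portfolio, Sure Screening, Post-Lasso OLS, Weak Factors, Sharpe Ratio

\section{Introduction}

The efficient portfolio of \citet{M52} is hard to estimate when the number of assets $N$ exceeds the sample size $T$. \citet{UT26}, henceforth UT, proceed in two steps. A Lasso regression of a constant on excess returns selects the assets, and least squares on the selected assets gives the weights. Suppose that the optimal weight $\bw^*$ has $s$ nonzero entries and that returns are driven by weak factors of strength $\phi$. The main guarantee of UT has two parts. Their Theorem 1 says that the Lasso keeps every relevant asset, and their Theorem 2 says that the final weight satisfies
\begin{equation}\label{UT}
\|\what\bw-\bw^*\|_2\lesssim\max\{\phi,\sqrt s\}\sqrt{\frac{s\log N}{T}},
\end{equation}
both with high probability.

The original proof rests on eight lemmas. They include seven concentration bounds, a row-sum bound for an inverse moment matrix, two rounds of an $\epsilon$-net argument, and a second-order expansion of an inverse sample covariance matrix. How much of this does the guarantee require? We show that one concentration bound and a one-line quadratic inequality suffice.

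\subsection{The proof: One event and two first-order conditions}

Three observations shorten the argument. First, the fitted value in the population regression of one on returns has second moment below one, however strong the factors are. The regression residuals can therefore be treated as extra assets. A single entrywise bound on sample second moments then supplies all the probability we need.

Second, on that event the sample Lasso nearly satisfies the Karush--Kuhn--Tucker (KKT) condition of the \emph{population} Lasso. We can thus count the selected assets with a population eigenvalue. The largest eigenvalues of random submatrices, for which nets are used, never appear.

Third, the estimated Sharpe ratio in the second step only rescales the portfolio so that its sample mean return hits the target. Its effect is measured by one inner product.

\subsection{Qualifying the weight bound: Vanishing Sharpe ratios}

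Let $\theta$ be the maximal squared Sharpe ratio. UT derive \eqref{UT} from $\theta\asymp1$, which their Proposition 3 presents as a consequence of their conditions. The lower bound in that proposition is incorrect: in its proof, the Woodbury correction to the idiosyncratic term is added rather than subtracted. We therefore keep $\theta$ explicit and prove, under their conditions,
\begin{equation}\label{new}
\|\what\bw-\bw^*\|_2\lesssim\frac1\theta\sqrt{\frac{\phi s\log N}{T}}.
\end{equation}
For $\theta\asymp1$, this improves \eqref{UT} by a factor of at least $\sqrt\phi$. We do not prove \eqref{UT} for every model allowed by the printed conditions, because it is false in that generality (Proposition \ref{prop:van}).

\subsection{Main contributions}

\begin{itemize}
\item \textbf{A short proof of both parts of the guarantee.} Theorems \ref{thm:lasso} and \ref{thm:post} are proved from Bernstein's inequality and basic properties of sub-Gaussian variables. No result of UT and no theorem on the Lasso is assumed.
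\item \textbf{Sharper rates.} Besides \eqref{new}, we improve their bound on the loss in Sharpe ratio, with no restriction on $\theta$.
\item \textbf{The role of the Sharpe ratio.} We show that \eqref{UT} holds if $\theta\gtrsim\phi^{-1/2}$ or $s\gtrsim\phi^{3/2}$, and we give a Gaussian two-factor model in which it fails.
\end{itemize}

\subsection{Related works}

The regression form of the mean--variance problem is due to \citet{BJ99}, and \citet{ALZ19} combine it with the Lasso. \citet{S21} studies post-Lasso portfolios by applying the general theory of \citet{BC13}. The procedure, the conditions, and the statements we reprove are those of UT.

We know of no other proof of their theorems. The closest alternative is to adapt that general theory. One starts from the restricted eigenvalue analysis of \citet{BRT09}. Following \citet[Lemmas 2--3, Theorems 3--4]{BC13}, one bounds the number of selected variables by a sample sparse eigenvalue whose order is that same number, breaks the circle by a sublinearity lemma, and bounds the refitting error. For PS$^2$, one must also verify the sample eigenvalue conditions, dispense with Gaussian regression errors, and control the estimated Sharpe ratio. Of this route we keep only the cone inequality. Counting and refitting then take one display each.

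Several of our steps are known. The deterministic part of the screening proof is the cone argument of \citet{BRT09}, with the entrywise perturbation device of \citet[Lemma 10.1]{GB09}. Deducing screening from an $\ell_2$ bound follows \citet{MY09}. Entrywise moment bounds also replace a linear model in \citet{CNS22}. Our counting inequality is the one that \citet[Lemma 11.2]{G18} uses for the noiseless population Lasso; we apply it directly to the sample Lasso. \citet{JM13} compare the supports of these two Lassos under an irrepresentability condition, which we do not need.

\subsection{Organization}

Sections \ref{sec:pre} and \ref{sec:meth} recall the portfolio problem and the procedure. Section \ref{sec:th} states the results, and Section \ref{sec:con} closes the paper. In the Supplementary Material, Sections \ref{app:A} and \ref{app:B} contain the entire proof of the main results. Section \ref{app:C} treats vanishing Sharpe ratios and is not needed for that proof.

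\section{Preliminaries}\label{sec:pre}

\subsection{Minimum variance portfolio}

Let $\br_t\in\mathbb R^N$ be excess returns with mean $\bmu\ne\bzero$ and positive definite covariance $\bSigma$. For a fixed target return $\bar\rho>0$, the optimal weight is
\[
\bw^*=\frac{\bar\rho}{\theta}\bSigma^{-1}\bmu,\qquad \theta=\bmu'\bSigma^{-1}\bmu.
\]
It maximizes $\SR(\bw)=\bw'\bmu/\sqrt{\bw'\bSigma\bw}$, with maximum $\sqrt\theta$. Put $\cS=\supp(\bw^*)$ and $s=|\cS|$.

\subsection{Notation}

With $\bR=(\br_1,\dots,\br_T)'$ and $\biota_T$ a vector of ones, write
\[
\bG=\bSigma+\bmu\bmu',\qquad \what\bG=\bR'\bR/T,\qquad \what\bmu=\bR'\biota_T/T,\qquad \|\bv\|_G=\sqrt{\bv'\bG\bv}.
\]
For matrices, $\|\cdot\|_p$ is the induced norm. Limits are taken as $N,T\to\infty$. We fix any $\nu>0$, and ``with high probability'' means with probability $1-O(N^{-\nu})$.

\section{Methodology}\label{sec:meth}

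Let $\bgamma=\bG^{-1}\bmu$ be the population coefficient in the regression of one on $\br_t$, and let $q=\bmu'\bgamma=\|\bgamma\|_G^2$. The following known identity, essentially Proposition 1 of UT, links this regression to the portfolio.

\begin{prop}\label{prop:id}
For any $\bmu\neq\bzero$ and positive definite $\bSigma$, we have $q=\theta/(1+\theta)$ and $\bw^*=\bar\rho\bgamma/q$.
\end{prop}

Thus the screening target $\bbeta=\alpha\bgamma$, with $\alpha>0$, has support $\cS$. The response $\bz=(z_1,\dots,z_T)'$ below is $\alpha\biota_T$, possibly perturbed by noise independent of the returns.

\begin{proc}[PS$^2$]\label{proc}\leavevmode
\begin{description}
\item[\normalfont Step 1.] Let $\what\bbeta$ be any minimizer of $T^{-1}\|\bz-\bR\bb\|_2^2+2\lambda\|\bb\|_1$ over $\bb\in\mathbb R^N$. Put $\what\cS=\supp(\what\bbeta)$ and $\hat s=|\what\cS|$.
\item[\normalfont Step 2.] Let $\what\bgamma$ equal $(\bR_{\what\cS}'\bR_{\what\cS})^{-1}\bR_{\what\cS}'\biota_T$ on $\what\cS$ and zero elsewhere. Compute the plug-in estimate $\hat\theta$ from the sample mean and covariance of $\bR_{\what\cS}$, and return $\what\bw=\bar\rho\,\what\bgamma\,(1+\hat\theta)/\hat\theta$.
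\end{description}
\end{proc}

We use the divisor $T$ in the sample covariance. The divisor $T-1$ would multiply $\what\bw$ by $1+O(1/T)$, which affects none of the results.

\section{Statistical Theory}\label{sec:th}

We work in the weak factor model of UT,
\[
\br_t=\bmu+\bB\bff_t+\be_t,\qquad \bmu=\bB\bmu_f+\bmu_e.
\]
Here $\bB$ is a deterministic $N\times r$ matrix with $r$ fixed. The vectors $\bff_t$ and $\be_t$ are centered and independent of each other, with covariances $\bSigma_f$ and $\bSigma_e$ (averaged over $t$ if they vary). The triples $(\bff_t,\be_t,z_t)$ are independent over $t$. The next three conditions are theirs, with the same numbering. In them, $c>0$ is a constant and $\phi$ is a positive non-decreasing sequence.

\begin{con}\label{c1}
(a) $\|\bmu_f\|_2\lesssim\phi^{-1/2}$ and $\|\bmu_e\|_2\in[c,1/c]$; (b) the eigenvalues of $\bSigma_f$ and $\bSigma_e$ lie in $[c,1/c]$; (c) $\|\bB\|_2\lesssim\sqrt\phi$; (d) $\|\bB'\bSigma_e^{-1}\bmu_e\|_2=o(\sqrt\phi)$.
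\end{con}

\begin{prop}\label{prop:SR}
Under Condition \ref{c1}, we have $\lambda_{\min}(\bG)\ge c$, $\|\bG\|_2\lesssim\phi$, and $1/\phi\lesssim\theta\lesssim1$.
\end{prop}

In particular, $\|\bv\|_2\lesssim\|\bv\|_G$, $q\asymp\theta$, and $q$ stays away from one. We use these facts freely.

\subsection{Lasso-based procedures}

\begin{con}\label{c2}
(a) $\phi\le s$ and $s\sqrt{\phi/T}\log N=O(1)$; (b) $\|\bB\|_1\lesssim\phi$, $\|\bB\|_\infty\lesssim1$, and $\lambda_{\min}(\bB'\bB)\gtrsim\sqrt\phi$; (c) $\|\bSigma_e^{-1}\|_\infty\in[c,1/c]$.
\end{con}

\begin{con}\label{c3}
(a) There is a constant $K$ such that each projection $X$ of $\bff_t$ or $\be_t$ on a unit vector obeys $\Pro(|X|\ge x)\le2\exp(-x^2/K^2)$ for $x\ge0$; (b) $z_t\sim\mathcal N(\alpha,\tau^2)$ with $\alpha\in[c,1/c]$ and $0\le\tau\lesssim1$.
\end{con}

From Condition \ref{c2}, the results of this subsection use only $\|\bB\|_\infty\lesssim1$ and the following consequence of (a):
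\begin{equation}\label{rate}
s\sqrt{\phi\log N/T}=o(1).
\end{equation}
We write $\eta=C_0\sqrt{\log N/T}$ for the noise level, with the constant $C_0$ given by Lemma \ref{lem:E}.

\subsubsection{Lasso screening}

\begin{thm}[Lasso screening]\label{thm:lasso}
Assume Conditions \ref{c1}--\ref{c3} and
\begin{gather}
\min_{j\in\cS}|\beta_j|\Big/\sqrt{\phi s\log N/T}\to\infty,\label{min}\\
2\eta\le\lambda\lesssim\sqrt{\phi\log N/T}.\label{lam}
\end{gather}
Then $\cS\subseteq\what\cS$ with high probability.
\end{thm}

This is Theorem 1 of UT, who take $\lambda\asymp\sqrt{\phi\log N/T}$. They maintain $\bB\ne\bzero$ and describe $\phi$ as diverging in that case (their Lemma 2). Every such penalty then satisfies \eqref{lam} eventually, whatever its constant. If $\phi$ is bounded, \eqref{lam} asks for a large enough constant, as do the proofs of their Lemmas 4 and 7.

\subsubsection{Post-Lasso OLS selection}

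\begin{thm}[Post-Lasso OLS selection]\label{thm:post}
Assume the conditions of Theorem \ref{thm:lasso} and $\phi s\sqrt{\log N/T}=o(1)$. Then, with high probability, $\hat s\lesssim\phi s$, the weight $\what\bw$ is well defined, and
\[
\|\what\bw-\bw^*\|_2\lesssim\frac1\theta\sqrt{\frac{\phi s\log N}{T}}.
\]
In particular, \eqref{UT} holds when $\theta\asymp1$, and more generally when $\theta\gtrsim\phi^{-1/2}$.
\end{thm}

The factor $1/\theta$ reflects the scaling needed to reach the target return. Sharpe ratios are unaffected by scaling, and the next bound is correspondingly less sensitive to $\theta$.

\begin{cor}[Sharpe ratio]\label{cor}
Under the conditions of Theorem \ref{thm:post}, with high probability,
\[
|\SR(\what\bw)-\SR(\bw^*)|\lesssim\frac{\phi s\log N}{\sqrt\theta\,T}.
\]
\end{cor}

Corollary 1 of UT has $\max\{\phi^2,s\}$ in place of $1/\sqrt\theta$. Since $1/\sqrt\theta\lesssim\sqrt\phi$, their bound follows in all cases.

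\subsection{Vanishing Sharpe ratios}

It remains to ask what becomes of \eqref{UT} when $\theta$ is of smaller order than $\phi^{-1/2}$.

\begin{prop}\label{prop:van}
(a) Under the conditions of Theorem \ref{thm:lasso} alone, with high probability,
\[
\hat s\lesssim s+\phi^{3/2}\quad\text{and}\quad\|\what\bw-\bw^*\|_2\lesssim\frac1\theta\sqrt{\frac{(s+\phi^{3/2})\log N}{T}}.
\]
Hence \eqref{UT} holds with no assumption on $\theta$ if $s\gtrsim\phi^{3/2}$.

(b) There are Gaussian models satisfying the conditions of Theorem \ref{thm:post}, with $\phi\to\infty$, $N/T\to\infty$, and $\lambda\asymp\sqrt{\phi\log N/T}$, in which the ratio of the left side of \eqref{UT} to its right side diverges in probability.
\end{prop}

By part (b), some restriction beyond the printed conditions is unavoidable in \eqref{UT}.

\section{Conclusion}\label{sec:con}

The screening and estimation guarantees for PS$^2$ follow from entrywise control of sample second moments and two first-order conditions. The shorter argument also sharpens the rates and shows where the Sharpe ratio matters. Independence over time and sub-Gaussian tails enter only through Lemma \ref{lem:E}, so the results carry over to any return process for which that lemma holds.

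\clearpage
\appendix
\begin{center}{\Large Supplementary Material}\end{center}

\section{Proofs of the Theoretical Results}\label{app:A}

Throughout, $N$ is large and we work on the event $\cE$ of Lemma \ref{lem:E}. On this event, every entry of
\begin{equation}\label{E}
\what\bG-\bG,\qquad \what\bmu-\bmu,\qquad \what\bmu-\what\bG\bgamma,\qquad \bR'\bz/T-\what\bG\bbeta
\end{equation}
is at most $\eta$ in absolute value. The arguments in this section are deterministic.

\subsection{Proof of Proposition \ref{prop:id}}
\begin{proof}
Since $\bG\bSigma^{-1}\bmu=(1+\theta)\bmu$, we have $\bgamma=\bSigma^{-1}\bmu/(1+\theta)$. Both claims follow.
\end{proof}

\subsection{Proof of Proposition \ref{prop:SR}}
\begin{proof}
We have $\|\bmu\|_2\le\|\bB\|_2\|\bmu_f\|_2+\|\bmu_e\|_2\lesssim1$ and
\begin{equation}\label{G}
c\bI\preceq\bSigma\preceq\bG=\bmu\bmu'+\bB\bSigma_f\bB'+\bSigma_e.
\end{equation}
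As $\phi\gtrsim1$, this gives the bounds on $\bG$ and $\theta\le\|\bmu\|_2^2/c\lesssim1$. Moreover,
\[
c^{-2}\|\bmu\|_2\ge\bmu'\bSigma_e^{-1}\bmu_e\ge c^3-\|\bmu_f\|_2\|\bB'\bSigma_e^{-1}\bmu_e\|_2=c^3-o(1),
\]
so $\theta\ge\|\bmu\|_2^2/\|\bSigma\|_2\gtrsim1/\phi$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lasso}}
\begin{proof}
Let $\bh=\what\bbeta-\bbeta$. The KKT condition reads $\bR'\bz/T-\what\bG\what\bbeta=\lambda\bkappa$, where $\|\bkappa\|_\infty\le1$ and $\kappa_j=\sgn(\hat\beta_j)$ on $\what\cS$. By \eqref{E},
\begin{equation}\label{kkt}
\|\what\bG\bh+\lambda\bkappa\|_\infty\le\eta\le\lambda/2.
\end{equation}
Off $\cS$ we have $\kappa_jh_j=|h_j|$, so $\bkappa'\bh\ge\|\bh\|_1-2\|\bh_\cS\|_1$. Hence
\[
0\le\bh'\what\bG\bh\le\frac\lambda2\|\bh\|_1-\lambda\bkappa'\bh\le2\lambda\|\bh_\cS\|_1-\frac\lambda2\|\bh\|_1.
\]
In particular, $\|\bh\|_1\le4\|\bh_\cS\|_1\le4\sqrt s\|\bh\|_2$. Since $s\eta=o(1)$ by \eqref{rate}, Lemma \ref{lem:Q} applies with $m=16s$ and $x=2\lambda$, and gives
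\begin{equation}\label{h}
\|\bh\|_2\lesssim\|\bh\|_G\lesssim\lambda\sqrt s.
\end{equation}
By \eqref{min} and \eqref{lam}, the right side is $o(\min_{j\in\cS}|\beta_j|)$. Thus, for each $j\in\cS$, the estimate $\hat\beta_j$ is nonzero and has the sign of $\beta_j$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:post}}
\begin{proof}
\emph{Step 1: counting.} By \eqref{h} and \eqref{rate}, $\|\bh\|_1\lesssim\lambda s=o(1)$. We may therefore replace $\what\bG$ by $\bG$ in \eqref{kkt}:
\begin{equation}\label{pop}
\|\bG\bh+\lambda\bkappa\|_\infty\le\eta+\eta\|\bh\|_1\le3\eta/2\le3\lambda/4.
\end{equation}
So $|(\bG\bh)_j|\ge\lambda/4$ for every $j\in\what\cS$, and
\begin{equation}\label{count}
\hat s\lambda^2/16\le\|\bG\bh\|_2^2\le\|\bG\|_2\|\bh\|_G^2\lesssim\phi s\lambda^2.
\end{equation}
Thus $\hat s\lesssim\phi s$. The added growth condition, used only here, gives $\hat s\eta=o(1)$.

\emph{Step 2: refitting.} Lemma \ref{lem:Q} now applies with $m=\hat s$ to vectors supported on $\what\cS$. Taking $x=0$ shows that $\bR_{\what\cS}$ has full column rank, so $\what\bgamma$ exists. By Theorem \ref{thm:lasso}, $\bd=\what\bgamma-\bgamma$ is supported on $\what\cS$. The normal equations and \eqref{E} give
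\[
\bd'\what\bG\bd=\bd'(\what\bmu-\what\bG\bgamma)\le\eta\|\bd\|_1.
\]
Taking $x=\eta$ in Lemma \ref{lem:Q} yields $\|\bd\|_G\lesssim\epsilon$, where $\epsilon=\eta\sqrt{\hat s}$.

\emph{Step 3: scaling.} Since $\min_{j\in\cS}|\beta_j|\lesssim\|\bgamma\|_G=\sqrt q$, Step 1 and \eqref{min} give $\epsilon=o(\sqrt q)$. Hence $\|\what\bgamma\|_2\lesssim\sqrt q$. Put $\hat q=\what\bmu'\what\bgamma$. Using $\bmu=\bG\bgamma$, we obtain
\[
|\hat q-q|=|(\what\bmu-\bmu)'\what\bgamma+\bgamma'\bG\bd|\le\epsilon\|\what\bgamma\|_2+\sqrt q\|\bd\|_G\lesssim\epsilon\sqrt q=o(q).
\]
In particular, $0<\hat q<1$. For $\bv$ supported on $\what\cS$, the Cauchy--Schwarz inequality gives $(\bv'\what\bmu)^2=(\bv'\what\bG\what\bgamma)^2\le\hat q\,\bv'\what\bG\bv$. The sample covariance of $\bR_{\what\cS}$ is therefore positive definite. Proposition \ref{prop:id}, applied to the sample moments, gives $\hat q=\hat\theta/(1+\hat\theta)$, that is, $\what\bw=\bar\rho\what\bgamma/\hat q$. Consequently,
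\begin{equation}\label{w}
\|\what\bw-\bw^*\|_2=\frac{\bar\rho}{\hat q}\Big\|\bd+\frac{q-\hat q}{q}\bgamma\Big\|_2\lesssim\frac\epsilon q\asymp\frac1\theta\sqrt{\frac{\hat s\log N}{T}}.
\end{equation}
The theorem follows from $\hat s\lesssim\phi s$.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}
\begin{proof}
Let $y=\SR(\what\bw)=\SR(\what\bgamma)$. Since $\bmu'\what\bgamma\ge q-\sqrt q\|\bd\|_G>0$, we have $0<y\le\sqrt\theta$. Also,
\[
\frac{y^2}{1+y^2}=\frac{(\bmu'\what\bgamma)^2}{\|\what\bgamma\|_G^2}\ge2\bmu'\what\bgamma-\|\what\bgamma\|_G^2=\frac{\theta}{1+\theta}-\|\bd\|_G^2.
\]
Hence $\sqrt\theta(\sqrt\theta-y)\le\theta-y^2\le(1+\theta)^2\|\bd\|_G^2\lesssim\phi s\log N/T$.
\end{proof}

\section{Lemmas and the Proofs}\label{app:B}

Let $\|X\|_{\psi_p}=\inf\{u>0:\E\exp(|X/u|^p)\le2\}$. We use three standard facts from \citet[Sections 2.5, 2.7, and 2.8]{V18}, all with absolute constants:
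\begin{itemize}
\item[(i)] The tail bound in Condition \ref{c3}(a) implies $\|X\|_{\psi_2}\lesssim K$.
\item[(ii)] For any $X$ and $Y$, $\|XY-\E XY\|_{\psi_1}\lesssim\|X\|_{\psi_2}\|Y\|_{\psi_2}$.
\item[(iii)] (Bernstein) If $X_1,\dots,X_T$ are independent and centered with $\|X_t\|_{\psi_1}\le M$, then $\Pro(|T^{-1}\sum_tX_t|\ge x)\le2\exp(-c_0Tx^2/M^2)$ for $0\le x\le M$.
\end{itemize}

\begin{lem}\label{lem:E}
Let $\cE$ be the event that all entries in \eqref{E} are at most $\eta=C_0\sqrt{\log N/T}$ in absolute value. Under Conditions \ref{c1}--\ref{c3}, there is a constant $C_0$ for which $\Pro(\cE)=1-O(N^{-\nu})$.
\end{lem}
\begin{proof}
By (i), \eqref{G}, and Condition \ref{c1}(b), every fixed $\bv$ satisfies
\[
\|\bv'\br_t\|_{\psi_2}\lesssim|\bv'\bmu|+\|\bB'\bv\|_2+\|\bv\|_2\lesssim\|\bv\|_G.
\]
Now $G_{jj}\lesssim1$ because $\|\bB\|_\infty\lesssim1$, and $\|\bgamma\|_G^2=q<1$. So the coordinates of
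\[
\by_t=(\br_t',\ 1,\ 1-\bgamma'\br_t,\ z_t-\bbeta'\br_t)'
\]
have uniformly bounded $\psi_2$ norms. Since $T^{-1}\sum_t\E\br_t\by_t'=(\bG,\bmu,\bzero,\bzero)$, the arrays in \eqref{E} are the four blocks of $T^{-1}\sum_t(\br_t\by_t'-\E\br_t\by_t')$. By (ii), the entries of each summand have $\psi_1$ norm at most a constant $M$. As $\eta\to0$ by \eqref{rate}, fact (iii) and a union bound give $\Pro(\cE^c)\le2N(N+3)N^{-c_0C_0^2/M^2}$. Take $C_0=M\sqrt{(\nu+2)/c_0}$.
\end{proof}

\begin{lem}\label{lem:Q}
Let $x\ge0$ and $m\eta\le c/2$. On $\cE$, if $\|\bv\|_1\le\sqrt m\|\bv\|_2$ and $\bv'\what\bG\bv\le x\|\bv\|_1$, then $\|\bv\|_G\le2x\sqrt{m/c}$.
\end{lem}
\begin{proof}
Since $\|\bv\|_1\le\sqrt{m/c}\,\|\bv\|_G$, we have
\[
\|\bv\|_G^2\le\bv'\what\bG\bv+\eta\|\bv\|_1^2\le x\sqrt{m/c}\,\|\bv\|_G+\|\bv\|_G^2/2.\qedhere
\]
\end{proof}

\section{Theory under Vanishing Sharpe Ratios}\label{app:C}

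We keep the notation of Section \ref{app:A} and continue to work on $\cE$.

\subsection{Proof of Proposition \ref{prop:van}(a)}
\begin{proof}
Let $\bP$ be the orthogonal projection onto the column space of $\bB$. By \eqref{G} and \eqref{h},
\[
\|(\bI-\bP)\bG\bh\|_2^2\le\|(\bmu\bmu'+\bSigma_e)\bh\|_2^2\lesssim s\lambda^2.
\]
By \eqref{pop}, $\|\bG\bh\|_\infty\le2\lambda$, so Condition \ref{c2}(b) gives
\[
\|\bP\bG\bh\|_2^2\le\frac{\|\bB'\bG\bh\|_2^2}{\lambda_{\min}(\bB'\bB)}\le\frac{4r\|\bB\|_1^2\lambda^2}{\lambda_{\min}(\bB'\bB)}\lesssim\phi^{3/2}\lambda^2.
\]
The first inequality in \eqref{count} now yields $\hat s\lesssim s+\phi^{3/2}\lesssim s\sqrt\phi$, where we used $\phi\le s$. Hence $\hat s\eta=o(1)$ by \eqref{rate} alone, and Steps 2 and 3 give \eqref{w} as before. The last claim follows from $1/\theta\lesssim\phi$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:van}(b)}
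\begin{proof}
One factor will make $\theta$ small. The other will force the Lasso to select many irrelevant assets.

\emph{Step 1: the model.} Let $n\to\infty$, and put $\phi=n^4$, $T=n^{24}$, and $N=n^p$ for any fixed integer $p\ge25$. Take disjoint sets of assets $\cS_1,\cS_2,\cF$ of sizes $n^4,n^4,n^5$, with indicator vectors $\biota_1,\biota_2,\biota_\cF$. Let $\bff_t\sim\mathcal N(\bzero,\bI_2)$, $\be_t\sim\mathcal N(\bzero,\bI_N)$, $\bmu_f=\bzero$, and $\alpha=1$. Set
\[
\bmu=\bmu_e=\frac{2\biota_1+\biota_2}{\sqrt5\,n^2},\qquad \ba=2\biota_2-\biota_1,\qquad \bB=(\bb_1,\bb_2)=\Big(\frac{n^2\bmu}{\sqrt{\log n}},\ \frac{\ba+7\biota_\cF}{n}\Big).
\]
Then $\|\bmu\|_2=1$, $\ba'\bmu=0$, and $\bB'\bB$ is diagonal with entries $n^4/\log n$ and $49n^3+5n^2$. Also $\|\bB\|_1\lesssim n^4$, $\|\bB\|_\infty\lesssim1$, and $\|\bB'\bmu\|_2=n^2/\sqrt{\log n}=o(\sqrt\phi)$. Since $\bmu$ is an eigenvector of $\bG$,
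\[
\bgamma=q\bmu,\qquad q=(2+n^4/\log n)^{-1},\qquad \cS=\cS_1\cup\cS_2,\qquad s=2n^4.
\]
Thus $\min_{j\in\cS}|\beta_j|\asymp n^{-6}\log n$, while $\eta\asymp n^{-12}\sqrt{\log n}$. All the conditions of Theorem \ref{thm:post} hold for any $\lambda\asymp\sqrt{\phi\log N/T}\asymp n^2\eta$.

\emph{Step 2: all of $\cF$ is selected.} Put $u=\bb_2'\bh/n=(\ba'\bh+7\biota_\cF'\bh)/n^2$. Then $\bG\bh$ equals $\bh+u(\ba+7\biota_\cF)$ plus a multiple of $\bmu$, so \eqref{pop} gives
\[
|h_j+\lambda\kappa_j+7u|\le2\eta\qquad\text{for }j\in\cF.
\]
Suppose that some $j\in\cF$ is not selected. Then $h_j=0$, and so $7|u|\le\lambda+2\eta$. For each $i\in\cF$ with $h_i\ne0$, we have $|h_i+\lambda\kappa_i|=|h_i|+\lambda$, whence $|h_i|\le4\eta$. It follows that $\ba'\bh=n^2u+O(n^5\eta)$. The proof of Theorem \ref{thm:lasso} shows that $\kappa_i=1$ on $\cS$, so \eqref{pop} also gives
\[
\ba'(\bG\bh+\lambda\bkappa)=\ba'\bh+5n^4u+n^4\lambda=O(n^4\eta).
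\]
Together these yield $(5n^4+n^2)u=-n^4\lambda+O(n^3\lambda)$. Hence $7|u|=(7/5+o(1))\lambda$, which contradicts $7|u|\le\lambda+2\eta$. Therefore $\cF\subseteq\what\cS$.

\emph{Step 3: the cost of refitting on $\cF$.} Let $\bPi$ be the orthogonal projection onto the vectors that are supported on $\cF$ and sum to zero. It has rank $n^5-1$ and annihilates $\bmu$ and $\bB$, so $\bPi\bG=\bPi$ and $\bPi\br_t=\bPi\be_t$. With $\xi_t=1-\bgamma'\br_t$, the normal equations on $\cF$ give
\[
\bPi\what\bG\bd=\bg,\qquad\text{where }\bg=T^{-1}\sum_t\xi_t\bPi\be_t.
\]
The $\xi_t$ are i.i.d.\ Gaussian with $\E\xi_t^2=1-q\to1$, and they are independent of the vectors $\bPi\be_t$. So $T\|\bg\|_2^2$ is $T^{-1}\sum_t\xi_t^2$ times a $\chi^2$ variable with $n^5-1$ degrees of freedom, and $\|\bg\|_2=(1+o_p(1))\sqrt{n^5/T}$. On the other hand, $\|\bd\|_1\lesssim\eta\hat s\lesssim\eta n^8$, so
\[
\|\bPi\bd-\bg\|_2=\|\bPi(\bG-\what\bG)\bd\|_2\le n^{5/2}\eta\|\bd\|_1=o\big(\sqrt{n^5/T}\big).
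\]
Since $\bPi\bw^*=\bPi\bgamma=\bzero$ and $\hat q\asymp q$, we conclude that, with probability tending to one,
\[
\|\what\bw-\bw^*\|_2\ge\frac{\bar\rho}{\hat q}\|\bPi\bd\|_2\gtrsim\frac{n^{13/2}}{\sqrt T\log n}.
\]
The right side of \eqref{UT} is of order $n^6\sqrt{\log n/T}$. The ratio is thus at least of order $\sqrt n/(\log n)^{3/2}$, which diverges.
\end{proof}

\end{document}
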